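# Membership Queries Cannot Always Be Delegated: Efficient Agnostic Learning Does Not Imply Doubly-Efficient PAC Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC verification lets a client who holds only random examples check that an untrusted provider with query access has returned a near-optimal hypothesis. Several learning algorithms have verification protocols in which both parties are efficient, and every class of small circuits can be verified if the honest prover has unbounded time. However, it has remained open whether every efficiently learnable class can be verified with an efficient prover. In this paper, we answer this question negatively, assuming only one-way functions. We construct a class that is agnostically learnable under the uniform distribution, in polynomial time and with two rounds of queries, but that has no doubly-efficient protocol, even with computational soundness. The impossibility persists when the verifier may itself make $q^{1-\gamma}$ queries, where $q$ is the query complexity of the learner and $\gamma>0$ is any fixed constant. Two positive results delimit the separation. For translation-invariant classes such as ours, one-round learners can always be verified. With two non-communicating provers, every efficient learner can be verified from $O(1/\varepsilon)$ examples.

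## 1 Introduction

Learning is often outsourced to a party with better access to the data. A laboratory may be able to run experiments of its choice, for instance, while its client holds only observational records. The client can measure the error of the hypothesis it receives. If that error is large, however, it cannot tell whether no good hypothesis exists or whether the laboratory has withheld one.

Goldwasser et al. (2021) formalized this problem as *PAC verification*. They showed that the Goldreich–Levin algorithm, which relies on membership queries, can be checked by a verifier that has only random examples. Gur et al. (2024) gave protocols for further learners. They also showed that $O(1/\varepsilon)$ labeled examples suffice for every class of small circuits when the honest prover is computationally unbounded. These results leave a basic question open:

> Does every class that is efficiently agnostically learnable with membership queries have a verification protocol in which both parties are efficient and the verifier uses only random examples, or at least far fewer queries than the learner?

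Our main contributions are the following.

- We show that both versions of the question have a negative answer if one-way functions exist (Theorems 1 and 2). Our class is learnable with two rounds of queries. Against any efficient protocol, an efficient cheating prover makes the verifier accept a hypothesis of error at least $2/5$ when the optimal error is $0$.
- We show that two rounds are needed for such a separation among translation-invariant classes (Proposition 1).
- We show that a second prover removes the obstacle for every class and every efficient learner (Theorem 3).

**Outline.** Section 2 reviews earlier work and our tools. Section 3 defines the model and treats one-round learners. Section 4 proves the separation, and Section 5 gives the two-prover protocol. Section 6 discusses the scope of the results.

## 2 Background & Related Work

### 2.1 PAC Verification

*Protocols.* Protocols are known for heavy Fourier coefficients, juntas and $\mathsf{AC}^0[2]$ (Goldwasser et al. 2021; Gur et al. 2024). Variants cover covert learners (Canetti and Karchmer 2021) and quantum provers (Caro et al. 2023). These constructions exploit the structure of particular learning algorithms.

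*Lower bounds.* Goldwasser et al. (2021) and Mutreja and Shafer (2023) bound from below the number of examples needed when the input distribution is unknown. Such information-theoretic bounds cannot exceed the sample complexity of learning. To our knowledge, no efficiently learnable class was known to resist verification from every polynomial number of examples.

### 2.2 Related Techniques

Three lines of work are relevant to our proofs.

*(1) Hidden checks.* A verifier can conceal points whose labels it knows among the points that the prover must label. This underlies query delegation (Goldwasser et al. 2021) and query-to-sample reductions (Goldberg and Rothblum 2022; Gur et al. 2024). Godinot et al. (2026) hide an audit set inside a larger candidate set, so that the other party cannot target it. Our protocols use such checks. Our lower bound turns the same device against the verifier by hiding the prover's lies among many candidates.

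*(2) Separating queries from examples.* The closest construction to ours is due to Feldman (2009), who showed from one-way functions that queries help agnostic learning under the uniform distribution. We borrow his idea of dividing the domain into ordered parts, each carrying a list-decodable encoding of the keys of earlier parts. His class is learned to an inverse-polynomial accuracy fixed in advance, and his result does not concern provers. We need a class that remains hard in the presence of a prover, and we obtain a learner for all accuracies.

*(3) Stateful oracles.* Kalemaj, Raskhodnikova and Varma (2022) study testers whose input is altered in response to their queries. Our cheating prover behaves similarly, but it must never contradict labels that the verifier holds privately. Fortnow, Rompel and Sipser (1994) use a second prover to force consistency with a fixed oracle, as we do in Section 5.

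### 2.3 Pseudorandomness and List Decoding

Security is against polynomial-size circuits, with security parameter $\lambda$. One-way functions yield pseudorandom generators, functions and permutations (Håstad et al. 1999; Goldreich, Goldwasser and Micali 1986; Luby and Rackoff 1988). The permutations are bijective for every key.

Let $G$ be a length-doubling generator and let $K\in\{0,1\}^\lambda$. The *GGM tree* has root $K_\emptyset=K$ and children $(K_{\nu0},K_{\nu1})=G(K_\nu)$. Let $\mathrm{Left}(K,\nu)$ be the list whose $r$-th entry is $K_{\nu_1\cdots\nu_{r-1}0}$ if $\nu_r=1$, and $0^\lambda$ otherwise. We use three standard facts.

**Fact 1** (GGM puncturing; see Boneh and Waters 2013). For $|\nu|\le\lambda$ and uniform $K$, the key $K_\nu$ is pseudorandom given $\mathrm{Left}(K,\nu)$. If $\nu'$ has the same length and is lexicographically smaller, then $K_{\nu'}$ and $\mathrm{Left}(K,\nu')$ are efficiently computable from $\nu$, $\nu'$ and $\mathrm{Left}(K,\nu)$.

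**Fact 2** (Goldreich and Levin 1989). With non-adaptive queries to $g:\{0,1\}^N\to\{0,1\}$ and time $\mathrm{poly}(N,1/\eta)$, one can produce a list that, with probability $0.999$, contains every $\xi$ with $|\mathbb E_v(-1)^{g(v)+\langle\xi,v\rangle}|\ge\eta$.

**Fact 3** (Guruswami and Sudan 1999). Given $n'$ distinct pairs over a finite field $E$, one can find all polynomials of degree at most $Q$ passing through more than $\sqrt{Qn'}$ of them, in randomized polynomial time. The first coordinates of the pairs need not be distinct.

## 3 The Verification Game

We first define the model. We then show how hidden checks handle non-adaptive learners.

### 3.1 Learning and Verification

For $f,h:\{0,1\}^n\to\{0,1\}$ and a class $\mathcal C$, write
$$\mathrm{err}_f(h)=\Pr_z[h(z)\ne f(z)],\qquad \mathrm{opt}(f)=\min_{c\in\mathcal C}\mathrm{err}_f(c),$$
where $z$ is uniform. We call $h$ *$\varepsilon$-optimal* if $\mathrm{err}_f(h)\le\mathrm{opt}(f)+\varepsilon$. Hypotheses are circuits, and *efficient* means time $\mathrm{poly}(n,1/\varepsilon)$.

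A *learner* queries an arbitrary $f$ and outputs an $\varepsilon$-optimal hypothesis with probability at least $9/10$. It has *$r$ rounds* if it submits its queries in $r$ batches.

A *doubly-efficient protocol* is a pair $(P,V)$ of efficient interactive algorithms. The prover $P$ may query $f$. The verifier $V$ privately receives uniform examples $(z,f(z))$, and it either rejects or outputs a hypothesis. For every $f$, we require:

- **Completeness.** With $P$, the verifier outputs an $\varepsilon$-optimal hypothesis with probability at least $2/3$.
- **Soundness.** With any prover, the verifier outputs a hypothesis that is not $\varepsilon$-optimal with probability at most $1/3$.

Our lower bound needs soundness only against polynomial-size provers. It also lets the verifier make private queries to $f$, which we call *trusted queries*.

### 3.2 Verifying One-Round Learners

A class is *translation-invariant* if $c(\cdot\oplus s)\in\mathcal C$ for all $c\in\mathcal C$ and $s\in\{0,1\}^n$. For such classes, the embedding technique of Gur et al. (2024) applies to any non-adaptive learner.

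**Proposition 1 (One round can be verified).** *If a translation-invariant class has an efficient one-round learner making $q$ queries, then it has a two-message doubly-efficient protocol using $2q$ examples.*

*Proof.* The verifier prepares $2q$ independent runs. In each, it draws coins $\omega$ for the learner, which determine queries $z_1,\dots,z_q$. It also draws an example $(z,f(z))$ and a uniform $J\in[q]$, and sets $s=z\oplus z_J$.

It sends all pairs $(\omega,s)$, asks for all values $f(z_i\oplus s)$, and checks the $J$-th answer of each run. If all checks pass, it picks a uniform run, computes the learner's hypothesis $h$, and outputs $h(\cdot\oplus s)$.

The shift $s$ is uniform and independent of $(\omega,J)$. By translation invariance, the true answers of a run yield an $\varepsilon$-optimal output with probability at least $9/10$. This gives completeness.

The prover's view is independent of the indices $J$. If it lies in $B$ runs, the probability that it passes and one of those runs is picked is at most $e^{-B/q}B/(2q)\le1/(2e)$. The soundness error is therefore at most $1/10+1/(2e)<1/3$. ∎

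This protocol works because any query could be one of the verifier's examples. We now build a class for which the informative queries can be recognized as not being examples.

## 4 A Learnable Class That Cannot Be Verified

### 4.1 Construction

Fix a constant $d\ge2$. Let $\lambda$ be a large even integer, and let $Q$ be the least power of two that is at least $\lambda^d$. Identify $\Sigma=\{0,1\}^\lambda$ with a field, and let $T\subset\Sigma$ be a fixed $\mathbb F_2$-subspace of size $Q$. Identify $E=\Sigma^\lambda\times\Sigma^\lambda$ with the field of size $2^{2\lambda^2}$.

The domain is divided into *blocks* with addresses $(j,x,w)\in\Sigma\times\Sigma^\lambda\times E$.

- The *part* $j$ consists of the blocks with first coordinate $j$.
- The *group* $(j,x)$ consists of the blocks with first two coordinates $(j,x)$.
- For $i\in[\lambda]$ and $y\in\Sigma$, the *cell* $(j,i,y)$ consists of the blocks of part $j$ with $x_i=y$.

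Each cell will hold encryptions of a secret. Each group will hold a link to some cells, together with their keys. A concept key is a triple $\kappa=(K,\alpha,t)$ with $K\in\Sigma$, $\alpha\in\Sigma\setminus\{0\}$ and $t\in T$.

**Step 1: Parts.** Part $j$ owns the GGM leaf $K_{\alpha j}$. We expand this leaf with a generator into keys for a pseudorandom permutation $\pi_j$ of $\Sigma^\lambda$ and two pseudorandom functions
$$\mu_j:[\lambda]\times\Sigma\to\Sigma,\qquad \rho_j:\Sigma^\lambda\times\{0,\dots,Q-1\}\to E.$$
The *secret* of part $j$ is $\sigma_j=(\alpha,\mathrm{Left}(K,\alpha j))$. The key of the cell $(j,i,y)$ is $\mu_j(i,y)$.

**Step 2: Links.** The group $(j,x)$ *points to* the cells $(j,i,\pi_j(x)_i)$ for $i\in[\lambda]$. Its *link* is $\Lambda_{j,x}=(p,k)\in E$, where
$$p_i=\pi_j(x)_i\oplus t,\qquad k_i=\mu_j(i,\pi_j(x)_i).$$
We share the link, as in Shamir (1979), using the polynomial
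$$\varphi_{j,x}(w)=\Lambda_{j,x}\,w^Q+\sum_{r<Q}\rho_j(x,r)\,w^r .$$

**Step 3: Records.** Let $F$ be a pseudorandom function with output length $|\sigma_j|$. The *record* of a block is
$$M(j,x,w)=\big(1,\;j,x,w,\;\varphi_{j,x}(w),\;e_1,\dots,e_\lambda\big),\qquad e_i=F_{\mu_j(i,x_i)}(x,w)\oplus\sigma_j .$$
We call $e_i$ the block's *ciphertext* for the cell $(j,i,x_i)$.

**Step 4: Encoding.** A record has $N=O(\lambda^3)$ bits, and we view it as a nonzero element of $\mathbb F_{2^N}$. For an address $a$ and $u,v\in\mathbb F_{2^N}$, set
$$c_\kappa(a,u,v)=\langle M(a)\cdot u,\;v\rangle, \tag{1}$$
where the product is in the field and the inner product is over $\mathbb F_2$.

The class $\mathcal C_d$ consists of all translates $c_\kappa(\cdot\oplus s)$. It is translation-invariant, its input length is $n=\Theta(\lambda^3)$, and its concepts can be evaluated in polynomial time.

### 4.2 A Two-Round Learner

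**Theorem 1 (Learnability).** *The class $\mathcal C_d$ has an efficient two-round learner. For every $\varepsilon\in(0,1)$ it makes $Q\cdot(\lambda/\varepsilon)^{O(1)}$ queries, with an exponent independent of $d$.*

The theorem is unconditional, and rests on two lemmas. The first is proved in Appendix A.

**Lemma 1 (Decoding a block).** *There is a non-adaptive algorithm that queries $g:\mathbb F_{2^N}^2\to\{0,1\}$, runs in time $\mathrm{poly}(N,1/\theta)$, and lists at most $\Gamma=\mathrm{poly}(N,1/\theta)$ triples. Any fixed $(M,u_0,v_0)$ with $M\neq0$ and*
$$\mathbb E_{u,v}(-1)^{g(u,v)+\langle M(u+u_0),\,v+v_0\rangle}\ge\theta$$
*is listed with probability at least $0.99$.*

The second lemma says that no dense set of groups can avoid its own links.

**Lemma 2 (Links return to dense sets).** *Let $S\subseteq\Sigma^\lambda$ have density at least $\theta\ge2^{1-\lambda}$, and let $\pi$ be any permutation of $\Sigma^\lambda$. Put*
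$$U_i=\{y\in\Sigma:\ \Pr_x[x\in S\mid x_i=y]\ge\theta/(2\lambda)\}.$$
*Then $\Pr_x[x\in S\text{ and }\pi(x)_i\in U_i\text{ for some }i]\ge\theta/2$.*

*Proof.* Let $\eta_i$ be the density of $U_i$. For each $i$, we have $\Pr[x\in S,\ x_i\notin U_i]\le\theta/(2\lambda)$. Hence $\prod_i\eta_i\ge\theta/2$. Since $\pi(x)$ is uniform and $\eta_i(1-\eta_i)\le1/4$,
$$\Pr[\pi(x)_i\notin U_i\text{ for all }i]=\prod_i(1-\eta_i)\le\frac{4^{-\lambda}}{\theta/2}\le\frac\theta2 .$$
Subtracting this from the density of $S$ gives the claim. ∎

*Proof of Theorem 1.* Let $\theta=\varepsilon/5$, and let $c=c_\kappa(\cdot\oplus s)$ be optimal for $f$. The shift permutes parts, groups and blocks. We name each by its *true* address, which is the one written in the records.

Let $\beta$ denote the average of $(-1)^{f+c}$ over a block, group or part. A block is *good* if $\beta\ge\theta$, a group if $\beta\ge2\theta$, and a part if $\beta\ge3\theta$. By averaging, at least a $\theta$ fraction of the groups of a good part are good. Likewise, at least a $\theta$ fraction of the blocks of a good group are good.

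The learner builds a list of hypotheses that includes both constants. On any union of parts, the better constant has error at most $1/2$, whereas $c$ has error $(1-\beta)/2$ on each part. If fewer than a $\theta$ fraction of the parts are good, a constant therefore has excess error at most $(3\theta+\theta)/2\le\varepsilon/2$. Assume from now on that at least a $\theta$ fraction are good.

*Finding the shift (round 1).* Decode $O(\theta^{-3})$ uniform blocks using Lemma 1. Each listed triple gives a candidate shift. It consists of $(u_0,v_0)$ and the XOR of the queried address with the address written in $M$. At least a $\theta^3$ fraction of blocks are good, so $s$ is a candidate with probability at least $0.98$.

If $\theta<2^{1-\lambda}$, list every concept whose shift is a candidate and go to the selection step. There are at most $4^\lambda Q=O(Q/\theta^2)$ keys, so this is efficient. Assume from now on that $\theta\ge2^{1-\lambda}$.

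*Finding a link (round 1).* Call a part *top* if it is among the $\lceil\theta2^\lambda\rceil$ good parts with the lexicographically largest leaves $\alpha j$. Call a good group in a top part *useful* if it points to a cell in which at least a $\theta/(2\lambda)$ fraction of the groups are good. By Lemma 2, a uniform group is useful with probability at least $\theta^2/2$. Sample $O(\theta^{-2})$ groups, so that one is useful with probability $0.99$.

In each sampled group, decode $B=\lceil C Q\Gamma/\theta^2\rceil$ uniform blocks, where $C$ is a large constant. Collect the pairs consisting of the coordinate $w$ and the share written in each listed record. There are at most $n'=B\Gamma$ pairs.

For a useful group $(j,x)$, with probability $0.99$ at least $A=\theta B/2$ distinct pairs lie on $\varphi_{j,x}$. This follows from a Chernoff bound and $B^2/|E|=o(1)$. Since $A^2\ge2Qn'$, Fact 3 finds all polynomials of degree at most $Q$ with agreement at least $A$. Their coefficients of $w^Q$ are the candidate links.

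Each group yields at most $2n'/A=4\Gamma/\theta$ candidates. Indeed, two such polynomials share at most $Q$ pairs. So $r=\lceil2n'/A\rceil$ of them would cover at least $rA-\binom r2Q>rA/2\ge n'$ pairs, which is impossible.

*Following the link (round 2).* Consider every candidate shift, every candidate link $(p,k)$, every $t'\in T$ and every $i\in[\lambda]$. The candidate shift determines the true part $j$ of the sampled group and the location of the cell $(j,i,p_i\oplus t')$. Decode $O(\lambda/\theta^2)$ uniform blocks of that cell. For each such block $(j,x',w)$ and each listed record, form the candidate secret $e_i\oplus F_{k_i}(x',w)$.

For the correct shift, a useful group's link, $t'=t$ and a suitable $i$, at least a $\theta^2/(2\lambda)$ fraction of the cell's blocks are good. With probability $0.98$, we thus obtain the correct tuple $(s,t,j,\sigma_j)$ for a top part $j$.

By Fact 1, this tuple lets us evaluate $c$ on every part $j'$ with $\alpha j'<\alpha j$. For every well-formed candidate tuple, list the two hypotheses that follow this rule on those parts and are constant elsewhere. For the correct tuple, the good parts that remain are all top, so they have measure at most $2\theta$. One of its two hypotheses has excess error at most $(3\theta+2\theta)/2=\varepsilon/2$.

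*Selection.* The list has size at most $Q(\lambda/\varepsilon)^{O(1)}$, a bound known in advance. Using $(\lambda/\varepsilon)^{O(1)}$ independent uniform queries made in round 1, estimate all errors within $\varepsilon/4$ with probability $0.99$. Output the hypothesis with the least estimate.

The failure probabilities sum to less than $1/10$. The numbers of candidate shifts and links are bounded independently of $Q$, so each round makes $Q(\lambda/\varepsilon)^{O(1)}$ queries. ∎

### 4.3 Impossibility of Verification

**Theorem 2 (No doubly-efficient protocol).** *Assume that one-way functions exist, and fix $\varepsilon<2/5$. Let $(P,V)$ be efficient and satisfy completeness for $\mathcal C_d$. Suppose that $V$ uses any polynomial number of examples and at most $q_V\le Q/(100\lambda)$ trusted queries. Then for every large even $\lambda$, there are a target $f\in\mathcal C_d$ and a polynomial-size prover $P^*$ such that*
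$$\Pr[\,V\text{ outputs some }h\text{ with }\mathrm{err}_f(h)\ge2/5\,]\ge3/5 .$$

Since $\mathrm{opt}(f)=0$, the protocol is not sound. At this accuracy, the learner of Theorem 1 makes $q\le Q\lambda^{O(1)}$ queries. For any $\gamma>0$, taking $d$ large therefore shows that a verifier needs more than $q^{1-\gamma}$ trusted queries.

*Proof.* The target is $c_\kappa$ for a uniform key $\kappa$, which is given to $P^*$.

*The cheating prover.* $P^*$ runs $P$ and answers its queries itself. When $P$ first queries a point in a block $(j,x,w)$, it proceeds as follows.

1. It marks as *exposed* all cells to which the group $(j,x)$ points.
2. It computes the true record of the block.
3. For each $i$ such that the cell $(j,i,x_i)$ is exposed, it replaces $e_i$ by a fresh uniform string.

It stores the resulting record and uses it in (1) for all queries to that block.

*Two experiments.* At the outset, draw all examples that $V$ may use. Also draw $\lambda$ test examples hidden from both parties. An experiment outputs $1$ if $V$ outputs a hypothesis that mislabels at least $0.45\lambda$ test examples.

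In $\mathsf{Real}$, the target is $c_\kappa$ and the prover is $P^*$. In $\mathsf{Ideal}$, the prover is the honest $P$ and the target is a random function $f^\circ$. This function is defined by (1) and the same record format, but all polynomials of degree at most $Q$ and all ciphertexts are independent and uniform.

Completeness holds for every value of $f^\circ$. So in $\mathsf{Ideal}$, the verifier outputs a hypothesis with probability at least $2/3$.

Except with negligible probability, the test points lie in distinct blocks that the interaction never touches. At a test point, the label is a linear functional of the record, and this functional is uniform over the choice of $v$ when $u\ne0$. Except with negligible probability, it therefore depends on the block's uniform ciphertext bits. The test labels are then fair coins, independent of one another and of the hypothesis. By Hoeffding's inequality,
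$$\Pr[\mathsf{Ideal}=1]\ge2/3-o(1).$$

Lemma 3 below now gives $\Pr[\mathsf{Real}=1]\ge2/3-0.02-o(1)$. A hypothesis of error below $2/5$ mislabels $0.45\lambda$ independent test examples with probability $o(1)$. Hence, in $\mathsf{Real}$, the verifier outputs a hypothesis of error at least $2/5$ with probability at least $3/5$. Averaging over $\kappa$ fixes the target. ∎

**Illustration.** Each component of the construction defeats a natural strategy for the verifier.

- It might plant an example among the second-round queries. This requires finding a group that points to a cell containing the example, which $\pi_j$ prevents.
- It might read a link privately and delegate only the second round. The secret sharing makes this cost more than $Q$ labels.
- It might spot-check the second round with trusted queries. Each coordinate of a link names $Q$ candidate cells, and the prover lies in only one of them.

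#### Intermediate Indistinguishability Result

**Lemma 3.** *If $q_V<Q$, then*
$$\Pr[\mathsf{Real}=1]\ \ge\ \Pr[\mathsf{Ideal}=1]-0.01-\frac{\lambda q_V}{Q}-\mathrm{negl}(\lambda).$$

The proof, given in Appendix B, halts the experiment before any cell key appears both in a link and as an encryption key. It then replaces the parts by random ones, in decreasing order of their leaves. In the resulting experiment, $\alpha$ and $t$ are independent of the interaction, which makes halting unlikely.

## 5 Verification with Two Provers

The prover $P^*$ chooses where to lie from the queries it has seen. We can remove this ability by checking its answers against a second prover that sees only one point of each run. The two provers may share randomness but cannot communicate.

**Theorem 3 (Two provers suffice).** *Every class with an efficient learner has a doubly-efficient two-prover protocol that uses $O(1/\varepsilon)$ examples and no trusted queries. Soundness holds against unbounded provers.*

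*Proof.* Run the learner at accuracy $\varepsilon/2$, padded to make exactly $q$ queries. Let $k=\lceil40/\varepsilon\rceil$ and $R=\max(20q,2k)$. The verifier performs $R$ sequential stages.

1. It sends fresh coins for the learner to the first prover, which returns answers to all $q$ queries. These determine a hypothesis $h_r$ for stage $r$.
2. With probability $k/R$, it sends the point of a fresh example to the second prover and compares the reply with the label. Otherwise, it sends a uniformly chosen query of the run and compares the two provers' answers.

It rejects upon a mismatch, or if more than $5k$ examples are needed. If it has not rejected, it outputs $h_r$ for a uniform $r$. By Markov's inequality, the completeness error is at most $1/5+1/10$.

For soundness, fix the provers' randomness and ignore the cap on examples, which can only help them. At the start of stage $r$, the second prover's strategy is a fixed function $g_r$, independent of that stage's coins. Let $\delta_r=\mathrm{err}_f(g_r)$. Let $b_r=1$ if some answer of the first prover in stage $r$ differs from $g_r$, and let $b_r=0$ otherwise.

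Given the past and these answers, stage $r$ rejects with probability at least $k\delta_r/R+b_r/(2q)$. The verifier rejects at most once, and acceptance means that every stage is reached. Thus
$$\mathbb E\Big[\mathbf 1_{\text{accept}}\sum_{r=1}^R\Big(\frac{k\delta_r}{R}+\frac{b_r}{2q}\Big)\Big]\le1 .$$
For the uniformly chosen stage, this gives
$$\Pr[\text{accept},\ \delta_r>\varepsilon/4]\le\frac4{k\varepsilon}\le\frac1{10},\qquad \Pr[\text{accept},\ b_r=1]\le\frac{2q}R\le\frac1{10}.$$
The learner fails on $g_r$ with probability at most $1/10$. Outside these three events, an accepted hypothesis satisfies
$$\mathrm{err}_f(h_r)\le\mathrm{opt}(g_r)+\varepsilon/2+\delta_r\le\mathrm{opt}(f)+\varepsilon/2+2\delta_r\le\mathrm{opt}(f)+\varepsilon .\qquad∎$$

## 6 Limitations, Discussion and Conclusion

### 6.1 Applicability of the Separation

**Protocols.** Theorem 2 allows any polynomial number of messages. It also allows any cryptographic tool that the two parties can run efficiently, including commitments, private information retrieval and homomorphic encryption. These tools protect the messages between the parties, but the prover must still make its queries to $f$ in the clear.

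**Guarantees.** The target in Theorem 2 belongs to the class. The theorem therefore also excludes guarantees of the form $C\cdot\mathrm{opt}(f)+\varepsilon$ for any factor $C$, for proper and improper verifiers alike.

### 6.2 Discussion

The class $\mathcal C_d$ shows that three hypotheses in the positive results cannot be dropped.

1. *An unbounded honest prover.* The general protocol of Gur et al. (2024) has no doubly-efficient counterpart, even when an efficient learner is given.
2. *A single round of queries.* Proposition 1 fails for two rounds.
3. *A second prover.* Theorem 3 fails for one prover, even with computational soundness.

**Limitations.** The class is designed for the separation, and we make no claim about classes such as DNF formulas. The proof uses completeness on targets outside the class. This is unavoidable, since a verifier that must accept only realizable targets can simply measure the error. Some computational assumption is also needed: if $\mathsf{NP}\subseteq\mathsf{BPP}$, the verifier can minimize empirical error by itself.

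### 6.3 Conclusion

If one-way functions exist, certifying that a hypothesis is near-optimal can require almost as many trusted queries as finding it, whatever help an efficient prover offers. Two questions remain. One is whether a natural class exhibits the separation. The other is whether one-way functions suffice for a separation with a one-round learner when translation invariance is not required.

## Appendix A: Proof of Lemma 1

If $\theta<2^{-N/2}$, list all triples. Otherwise, let $A_M$ be the invertible binary matrix of multiplication by $M$.

For at least a $\theta/2$ fraction of the values $u$, the function $g(u,\cdot)$ has a Fourier coefficient of magnitude at least $\theta/2$ at $M(u+u_0)$. Likewise, for at least a $\theta/2$ fraction of the values $v$, the function $g(\cdot,v)$ has such a coefficient at $A_M^{\top}(v+v_0)$.

Sample $O(1/\theta)$ values of $u$ and of $v$, and apply Fact 2 to each restriction. With probability at least $0.99$, the lists contain
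$$\xi=M(u+u_0),\qquad \xi'=M(u'+u_0),\qquad \xi''=A_M^{\top}(v+v_0)$$
for some sampled $u\ne u'$ and $v$. These determine
$$M=\frac{\xi+\xi'}{u+u'},\qquad u_0=u+\frac{\xi}{M},\qquad v_0=v+(A_M^{\top})^{-1}\xi'' .$$
Apply these formulas to all combinations of list entries for which they are defined, and output the resulting triples. ∎

## Appendix B: Proof of Lemma 3

We regard each example (including the test examples), each trusted query and each query of $P$ as a *request* for the record of a block. The examples come first. Let $\tau=\mathrm{poly}(\lambda)$ bound the number of requests. All random tables below are sampled lazily.

**Step 1: A halting rule.** Let $b=\lceil\log_2(50\tau^2)\rceil$. The *bucket* of part $j$ is the string formed by the first $b$ bits of $\alpha j$.

A cell is *linked* once a request falls in a group that points to it. A cell is *used* once a request calls for one of its true ciphertexts, as opposed to a replacement made by $P^*$. After the address of a request is announced, and before it is answered, halt with output $0$ if either of the following holds:

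- **(A)** some cell is both linked and used;
- **(B)** two distinct requested parts have the same bucket.

Call the resulting experiment $H_0$. Then $\Pr[\mathsf{Real}=1]\ge\Pr[H_0=1]$.

**Step 2: Removing the cryptography.** We *idealize* a part by making $\pi_j$ a uniform permutation, $\mu_j$ and $\rho_j$ uniform functions, and all its true ciphertexts uniform strings, all independently. View buckets as integers. For $0\le\zeta\le2^b$, let $G_\zeta$ be $H_0$ with all parts in buckets at least $\zeta$ idealized. Then $G_{2^b}=H_0$.

Four replacements take $G_{\zeta+1}$ to $G_\zeta$. Each changes the output probability negligibly.

1. The buckets below $\zeta$ can be simulated from $\alpha$, $t$ and $\mathrm{Left}(K,\zeta)$. Bucket $\zeta$ additionally needs $K_\zeta$, and the higher buckets do not use $K$. By Fact 1, we may replace $K_\zeta$ by an independent uniform key.

2. By rule (B), at most one part $j$ of bucket $\zeta$ is ever answered. This part is chosen before $K_\zeta$ is first needed, and hence independently of it. Applying Fact 1 to the subtree rooted at $K_\zeta$, we may replace $K_{\alpha j}$ by a uniform key independent of $\sigma_j$.

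3. This key is now used only to derive $\pi_j$, $\mu_j$ and $\rho_j$. We replace them by a uniform permutation and uniform functions.

4. The cell keys of part $j$ are now independent and uniform. By rule (A), each appears only in links or only as a key of $F$. A reduction can therefore sample a cell's key itself when the cell first becomes linked, and assign it a fresh $F$-oracle when it first becomes used. By the security of $F$ under at most $\lambda\tau$ independent keys, we may replace these oracles by uniform functions. The true ciphertexts become independent and uniform.

There are $2^b=\mathrm{poly}(\lambda)$ buckets, so $H_0$ and $G_0$ differ negligibly.

**Step 3: Reaching the ideal experiment.** In $G_0$, replace each uniform permutation by a uniform function. Then replace the keys in each link by fresh uniform strings. This second change matters only if two requested groups point to the same cell. Together, the changes cost $O(\lambda\tau^22^{-\lambda})$ in statistical distance.

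The links, and hence the polynomials $\varphi_{j,x}$, are now independent and uniform. They are also independent of $(\alpha,t)$. A group with link $(p,k)$ points to the cells $(j,i,p_i\oplus t)$.

Before halting, no ciphertext is returned in both true and replaced form, since its cell would be both used and linked. Both forms are uniform, so we may identify them. The experiment is now exactly $\mathsf{Ideal}$, with the halting rule evaluated on an independent pair $(\alpha,t)$. It remains to bound the probability that the rule fires during an uninterrupted run of $\mathsf{Ideal}$.

**Step 4: The probability of halting.** For $j\ne j'$, the element $\alpha(j+j')$ is uniform and nonzero. Its first $b$ bits vanish with probability at most $2^{-b}$. Event (B) thus has probability at most $\binom\tau22^{-b}\le0.01$.

For event (A), we first discard two events of negligible probability:

- two examples lie in the same group;
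- for some $i$, the coordinates $p_i$ of two requested groups lie in the same coset of $T$.

The second has probability at most $\lambda\tau^2Q2^{-\lambda}$, because a link is uniform when its group is first requested.

Suppose that (A) occurs for a cell with coordinate index $i$. Let $r$ be the first request that uses the cell, and let $(j,x',w)$ be its address. Let $(j,x)$ be a requested group that points to the cell, with link $(p,k)$, and let $r'$ be the first request in that group. Then
$$x'_i=p_i\oplus t. \tag{2}$$

*Case 1: no prover request fell in $(j,x)$ before request $r$.* Consider the moment when the address of request $\max(r,r')$ is announced. If $r'\ge r$, no value of $\varphi_{j,x}$ has been returned. If $r'<r$, at most $q_V+1\le Q$ values have been returned, through trusted queries and at most one example.

Given the history, the polynomial is uniform among those consistent with the returned values. Its coefficient of $w^Q$ is therefore uniform, and (2) holds with probability $2^{-\lambda}$. A union bound over $r$, $r'$ and $i$ gives $\lambda\tau^22^{-\lambda}$.

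*Case 2: a prover request fell in $(j,x)$ before request $r$.* The cell was then already exposed, so a prover request cannot be the first to use it. Examples precede all prover requests, so $r$ is a trusted query.

For each trusted query and each $i$, the distinctness of the cosets implies that at most one $t\in T$ satisfies (2) for some requested group. The offset $t$ is uniform and independent of $f^\circ$ and of the entire run. This case therefore has probability at most $\lambda q_V/Q$.

In total, the rule fires with probability at most $0.01+\lambda q_V/Q+\mathrm{negl}(\lambda)$. Combining this with Steps 1–3 proves the lemma. ∎
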